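# The error of a density estimate and its dependence on co-ordinates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A density can be estimated in the given co-ordinates, or estimated in others and transformed back. It is shown that in two or more dimensions the discrepancy is of the same order as the whole error, whatever the method. More precisely, for each positive smooth density on $\mathbb R^p$, $p\ge2$, there are 400 smooth transformations preserving it such that, for every estimator and every sample size, the mean $L^1$ change in the estimate lies between half and twice its mean $L^1$ error. For such densities consistency and asymptotic invariance are therefore equivalent. The result follows from a variance inequality valid for all statistics, which also rules out asymptotically invariant significance tests.

One random transformation, close to the identity and not depending on the density, gives a local bound. Inside a box where the density is positive and smooth, the change it causes controls the error on a compact set, up to a constant factor and the error in the probability of that set. One dimension is exceptional. For smooth densities bounded below on an interval, an estimator with the minimax rate changes by only $o(N^{-1/2})$ under smooth increasing transformations.

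## 1. INTRODUCTION

An observation on $p$ continuous variables can be recorded in many systems of co-ordinates, and the choice is often conventional. A physicist who finds a bump in an estimated density would like to know that a colleague using other variables would have found it too. Good & Gaskins (1971, §10) asked whether an estimate can be invariant under all well-behaved transformations. They obtained an invariant roughness penalty by deriving a fundamental tensor from a utility function and transforming it along with the data. This leaves open whether some method can do without a geometry supplied from outside.

Exact invariance is too much to ask, because no density is preserved by all the transformations that fix the observations. The useful question is whether the effect of each fixed smooth transformation can be made negligible, in large samples, beside the error that the estimate has anyway. We show that for smooth positive densities this is possible in one dimension and impossible in all higher dimensions. The lower bounds hold at every sample size and assume nothing about the method.

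The reason for the difference is geometrical. On the line a density determines a local unit of length. In the plane it determines a unit of area but no shape, and the group of shears is too large for the choice of shape to be averaged away.

## 2. THE BASIC INEQUALITY

A *transformation* is a $C^1$ diffeomorphism $T$ of $\mathbb R^p$, and $J_T$ is the absolute value of its Jacobian. *Smooth* means $C^\infty$. A density $f$ is *regular* if it is positive and smooth on $\mathbb R^p$; no condition is put on its tails. We say that $T$ *preserves* $f$ if $f(Tx)J_T(x)=f(x)$. The sample $X=(x_1,\dots,x_N)$ consists of independent observations from $f$, and $TX=(Tx_1,\dots,Tx_N)$.

**THEOREM 1.** *Let $p\ge2$, let $f$ be regular and let $k\ge1$. There are smooth transformations $T_1,\dots,T_k$ preserving $f$ such that, for every $N$ and every statistic $S$ of finite variance,*

$$\operatorname{var}\Big\{\frac1k\sum_{j=1}^k S(T_jX)\Big\}\le\frac{100}{k}\operatorname{var}S(X).\tag{1}$$

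Thus one sample, seen in $k$ systems of co-ordinates, averages as well as $k/100$ independent samples. The systems are chosen before $N$ and $S$. The order $1/k$ cannot be improved (§6), though we do not claim that 100 is the best constant.

We use the following proposition, proved in §5. Put $Q=(0,1)^p$ and

$$c_p=3\{1+\sqrt{p-1}\}+\sqrt{2p+1}+\tfrac1{10},$$

so that $c_2<c_3<10$.

**PROPOSITION.** *For $p\ge2$ and $k\ge1$ there are smooth volume-preserving diffeomorphisms $T_1,\dots,T_k$ of $Q$ such that*

$$\Big\|\sum_j U_j\,w\circ T_j\Big\|\le c_p\sqrt k\,\|w\|\tag{2}$$

*for every separable Hilbert space $\mathcal H$, all unitary operators $U_j$ on $\mathcal H$, and every $w\in L^2(Q;\mathcal H)$ with $\int w=0$.*

*Proof of Theorem 1.* By the theorem of Greene & Shiohama (1979), two smooth volume forms of equal finite mass on a connected oriented manifold are related by a smooth diffeomorphism. We may therefore replace $(\mathbb R^p,f)$ by $Q$ with the uniform density. Divide the $p$ co-ordinates into blocks of two or three, and let $T_j$ act on each block by the $j$th map of the Proposition for that dimension.

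Let $y_1,\dots,y_n$ be all the blocks of all the observations, and write $V_jS(X)=S(T_jX)$. Then $S-ES=\sum S_i$, where

$$S_i=E(S\mid y_1,\dots,y_i)-E(S\mid y_1,\dots,y_{i-1}).$$

The maps $S\mapsto S_i$ are mutually orthogonal projections. They commute with $V_j$, which acts on each block separately and preserves its distribution. Regard $S_i$ as a function of $y_i$ with values in the $L^2$ space of the other blocks. It has mean zero, and $V_j$ acts unitarily on that space. Hence (2) gives $\|\sum_jV_jS_i\|^2\le100k\|S_i\|^2$. Summing over $i$ gives (1). ∎

## 3. CONSISTENCY AND INVARIANCE

An *estimator* is any measurable function $\hat f(x;X)$ that is a probability density in $x$. If it is applied to the transformed sample and the result is transformed back, we obtain

$$\hat f^{\,T}(x;X)=\hat f(Tx;TX)\,J_T(x).\tag{3}$$

Define its error at $f$, and its change under $T$, by

$$R(f)=E\int|\hat f-f|\,dx,\qquad \delta(T)=E\int|\hat f^{\,T}-\hat f|\,dx.\tag{4}$$

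If $f_T$ is the density of $Tx_1$, the triangle inequality gives

$$\delta(T)\le R(f)+R(f_T).\tag{5}$$

The next theorem reverses this. We also write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2dx$.

**THEOREM 2.** *Let $p\ge2$, let $f$ be regular, let $k>100$ and put $\rho=10/\sqrt k$. With the transformations of Theorem 1, every estimator satisfies, for every $N$,*

$$(1-\rho)R(f)\le\frac1k\sum_j\delta(T_j)\le2R(f),\tag{6}$$

$$(1-\rho)\,EH^2(\hat f,f)\le\frac1k\sum_jEH^2(\hat f^{\,T_j},\hat f)\le4\,EH^2(\hat f,f).\tag{7}$$

*Moreover, with probability at least $1-200/k$,*

$$H(\hat f,f)\le2\max_jH(\hat f^{\,T_j},\hat f).\tag{8}$$

The statement in the Summary is the case $k=400$. The estimator may be designed with full knowledge of $f$ and of the $T_j$.

*Proof.* The upper bounds follow from the triangle inequality, since $T_j$ preserves $f$.

For the lower bounds, treat the argument $x$ as one more observation from $f$. For a function $u(x,X)$ put $V_ju=u(T_jx,T_jX)$ and $u_0=u-\int uf\,dx$. This centring is an orthogonal projection commuting with $V_j$. Theorem 1, for $N+1$ observations, gives

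$$\frac1k\sum_j\|u-V_ju\|_2^2\ \ge\ 2\|u_0\|_2^2-2\Big\langle u_0,\frac1k\sum_jV_ju_0\Big\rangle\ \ge\ 2(1-\rho)\|u_0\|_2^2.\tag{9}$$

If $u$ is an indicator, then $\|u-V_ju\|_2^2=\|u-V_ju\|_1$ and $2\|u_0\|_2^2=\|u_0\|_1$. Hence

$$k^{-1}\sum_j\|u-V_ju\|_1\ge(1-\rho)\|u_0\|_1 .$$

This extends to every integrable $u\ge0$ on writing $u=\int_0^\infty1\{u>t\}\,dt$, for the left side is additive over the levels and the right side is subadditive. Take $u=\hat f/f$. Then $V_ju=\hat f^{\,T_j}/f$ and $u_0=u-1$, which proves (6).

Next take $u=(\hat f/f)^{1/2}$ and put $a=\int uf\,dx\in[0,1]$. Then

$$\int u_0^2f\,dx=1-a^2\ge1-a=\tfrac12H^2(\hat f,f),$$

so (9) gives (7).

Finally let $v=u_0/(\int u_0^2f\,dx)^{1/2}$, with $0/0=0$. By (1) and Markov's inequality, $\int(k^{-1}\sum V_jv)^2f\,dx\le\frac12$ with probability at least $1-200/k$. For such a sample, some $j$ has $\int v\,(V_jv)f\,dx\le2^{-1/2}$. As a function of $x$, $V_ju_0$ is a nonnegative multiple of $V_jv$. Therefore

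$$H^2(\hat f^{\,T_j},\hat f)\ge\int(u_0-V_ju_0)^2f\,dx\ge\tfrac12\int u_0^2f\,dx\ge\tfrac14H^2(\hat f,f).\qquad∎$$

From (5) and (6) we have at once the following.

**COROLLARY 1.** *Let $p\ge2$. A sequence of estimators has $R(f)\to0$ for every regular $f$ if and only if it has $\delta(T)\to0$ for every regular $f$ and every smooth $T$.*

This is false on the line. If $\hat f$ is consistent for all densities and has distribution function $\hat F$, then $6\hat F(1-\hat F)\hat f$ is asymptotically invariant and inconsistent.

Theorem 2 also applies to a method that is made invariant by a fundamental tensor. If the tensor is held fixed in defining $\hat f$, then $\hat f^{\,T}$ is the estimate obtained from the pull-back of that tensor. So the choice among isometric tensors already moves the estimate by an amount comparable with its error.

## 4. COMPARISON WITH OTHER WORK

The methods of Whittle (1958) and of Good & Gaskins (1971) are invariant when a prior or a tensor is transformed with the data. Periwal (1997) sought invariance by integrating over metrics. In one dimension he was led to the co-ordinate in which the data are uniform, a device used also by Ruppert & Cline (1994), and he proposed a multivariate extension without completing it. Theorem 2 shows that no extension producing a density can be invariant to within a vanishing fraction of its error. Le Lan & Dinh (2020) study the effect of reparametrization when the density is known. The obstruction found here concerns estimation, and resembles the failure of the Hunt–Stein theorem for nonamenable groups (Bondar & Milnes, 1981).

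In ergodic theory (1) would be called a spectral gap. For automorphisms of the torus the sharp bounds are known, and rest on Kesten (1959); see Furman & Shalom (1999) and Pinochet Lobos & Pittet (2018). Gaps that survive the addition of arbitrary unitaries, as in (2), were used by Popa (2008). For measurable transformations, where dimension plays no part, see Ibarlucía (2021). DeWitt & Dolgopyat (2025) obtain gaps for many random diffeomorphisms of closed manifolds. Our problem requires smooth maps of Euclidean space, an arbitrary regular density, and a bound of the best order that is uniform in $N$ and $p$.

The first two steps of §5 are accordingly classical, the cone argument being of the kind used by Powers (1975). The passage to smooth maps without loss of the order $\sqrt k$, and the statistical inequalities, are new as far as we know. Almost invariant random diffeomorphisms are due to Shavgulidze (1997); Appendix C gives a direct construction, by a Nash–Moser iteration, of the version we need. The estimator in §8 is essentially that of Wahba (1971), and what we add is its near invariance.

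## 5. CHOICE OF THE TRANSFORMATIONS

We now prove the Proposition. We first obtain (2) for discontinuous maps, and then repair each of them in a different place.

*Step 1. Shears.* Put

$$u_j=(j,-1,0,\dots,0)',\qquad v_j=(1,j,\dots,j^{p-1})',\qquad A_j=I+n\,u_jv_j',$$

where $n$ is a large integer. Since $v_j'u_j=0$, each $A_j$ is an integer matrix of determinant 1.

Any $p$ of the $v_j$ are linearly independent. Hence, for small $\epsilon$, no nonzero $z$ lies in more than $p-1$ of the cones $P_j^-=\{|v_j'z|\le\epsilon|z|\}$. Choose disjoint open double cones $P_j^+$ about the lines through the $u_j$. For large $n$, $A_j$ maps the complement of $P_j^-$ into $P_j^+$.

Let $\phi\ge0$ be square integrable on $\mathbb R^p\setminus\{0\}$, or square summable on $\mathbb Z^p\setminus\{0\}$. Then

$$\sum_j\phi\circ A_j\le\sum_j1_{P_j^-}\,(\phi\circ A_j)+\sum_j(1_{P_j^+}\phi)\circ A_j .$$

The square of the first sum is at most $(p-1)\sum\phi^2\circ A_j$. The norm of the second is at most $\sum\|1_{P_j^+}\phi\|\le\sqrt k\|\phi\|$. Thus

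$$\Big\|\sum_j\phi\circ A_j\Big\|\le a\|\phi\|,\qquad a=\{1+\sqrt{p-1}\}\sqrt k.\tag{10}$$

*Step 2. The torus.* On $\mathbb R^p/\mathbb Z^p$ put $\tau_jx=(A_j')^{-1}x+b_j$. The Fourier coefficient of $U_jw\circ\tau_j$ at $z$ has the same norm as that of $w$ at $A_jz$. By (10) and Parseval's identity,

$$\Big\|\sum_jU_jw\circ\tau_j\Big\|\le a\|w\|\qquad\Big(\int w=0\Big).\tag{11}$$

Separating a scalar function $\phi$ into its mean and the remainder, we deduce that for any set $\mathcal E$ of volume $|\mathcal E|$,

$$\Big\|1_{\mathcal E}\sum_j\phi\circ\tau_j\Big\|\le(a+k|\mathcal E|^{1/2})\|\phi\|.\tag{12}$$

*Step 3. Repair.* Regard $Q$ as the torus with the set $\Gamma$ removed, where $\Gamma$ consists of the points having a zero co-ordinate. Choose the $b_j$ so that no point lies in more than $p$ of the sets $\tau_j^{-1}\Gamma$. Almost every choice will do. Indeed, for $p+1$ given indices, the conditions $\tau_jx\in\Gamma$ define a finite union of manifolds of codimension $p+1$ in the space of $(x,b_1,\dots,b_k)$, and forgetting $x$ leaves a null set. By compactness, for small $\eta$, no point lies in more than $p$ of the $2\eta$-neighbourhoods $\Gamma_j$ of the sets $\tau_j^{-1}\Gamma$.

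By the theorem of Greene & Shiohama we can also regard $Q$ as a sphere of unit volume with one point $\infty$ removed. Take volume-preserving co-ordinates centred at $\infty$. In these co-ordinates let $W_1,\dots,W_k$ be small closed balls about $\infty$ with distinct radii, and let $W_j'=A_jW_j$. The points of $Q$ near $\infty$ are near $\Gamma$. So we can make the radii so small that $\tau_j^{-1}(W_j'\cap Q)$ lies within distance $\eta$ of $\tau_j^{-1}\Gamma$.

For the $j$th map, divide $\mathbb R^p$ into cubes by the hyperplanes $x_i\in h(j/k+\mathbb Z)$. Remove from each cube a margin of width $\sigma h$, where $\sigma<1/(2k)$, leaving a closed cube. Retain those closed cubes $K$ for which

$$K\subset Q\setminus W_j,\qquad \tau_jK\subset Q\setminus W_j'.$$

The retained cubes and $W_j$ are disjoint. So are their images under $\tau_j$ and $A_j$ respectively. By Appendix A there is a smooth volume-preserving diffeomorphism $T_j$ of the sphere that equals $\tau_j$ on the retained cubes and $A_j$ on $W_j$. It fixes $\infty$, and so restricts to a diffeomorphism of $Q$.

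Let $L_j$ be the part of $Q$ outside $W_j$ and the retained cubes. If $h\sqrt p\le\eta$, each point of $L_j$ lies

(i) in a margin of the $j$th grid, or

(ii) within $h\sqrt p$ of $\partial W_j$, or

(iii) in $\Gamma_j$.

For a given point, (i) holds for at most $p$ values of $j$, one for each co-ordinate. The $\partial W_j$ are disjoint compact subsets of $Q$, so for small $h$ (ii) holds for at most one value. Also (iii) holds for at most $p$ values. Hence no point lies in more than $2p+1$ of the $L_j$. By taking $\eta$, the radii, $\sigma$ and $h$ small, in that order, we also make $\mathcal E=\bigcup(W_j\cup L_j)$ have volume at most $1/(100k)$.

*Step 4. Comparison.* Let $\phi(x)$ be the norm of $w(x)$ in $\mathcal H$. Since $T_j=\tau_j$ outside $W_j\cup L_j$, we have almost everywhere

$$\Big|\sum_jU_j(w\circ T_j-w\circ\tau_j)\Big|_{\mathcal H}\le1_{\mathcal E}\sum_j\phi\circ\tau_j+\sum_j1_{W_j}\,\phi\circ T_j+\sum_j1_{L_j}\,\phi\circ T_j.\tag{13}$$

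The first term has norm at most $(a+\sqrt k/10)\|w\|$, by (12). The second has norm at most $a\|w\|$, by (10) in the co-ordinates at $\infty$. The square of the third is at most $(2p+1)\sum\phi^2\circ T_j$, so its norm is at most $\{(2p+1)k\}^{1/2}\|w\|$. Adding (11) gives (2). ∎

*A variant.* In Step 3 we may instead put $W_j'=W_j$, apply Appendix A to the cubes alone in the manifold $Q\setminus W_j$, and let $T_j$ be the identity on $W_j$. The $W_j$ can be made to miss any prescribed compact set $K_0\subset Q$, and the second term of (13) then vanishes on $K_0$. So (2) holds with the norm on the left restricted to $K_0$. Each of these maps is *admissible*, by which we mean that it is joined to the identity by a smooth path of volume-preserving diffeomorphisms supported in a compact subset of $Q$.

## 6. SIGNIFICANCE TESTS AND BUMPS

Consider any rule that declares a bump genuine, or two samples different. It may be based on a tail area, on final odds or on anything else.

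**COROLLARY 2.** *Under the assumptions of Theorem 2, suppose that a test rejects with probability $\alpha\in(0,1)$ when all $N$ observations have density $f$.*

(a) *The probability that its verdicts on $X$ and $T_jX$ differ, averaged over $j$, is at least $2(1-\rho)\alpha(1-\alpha)$.*

(b) *The probability that it rejects for at least one of $T_1X,\dots,T_kX$ is at least $1-100/(k\alpha)$.*

*Proof.* Let $S$ be the indicator of rejection. The calculation in (9), applied to $S-\alpha$, gives (a). The average in (1) has mean $\alpha$ and variance at most $100\alpha/k$, so Chebyshev's inequality gives (b). ∎

For an entirely new sample the probability in (a) would be $2\alpha(1-\alpha)$. On the line, two-sample rank tests are unaffected by increasing transformations. Part (a) shows that no multivariate test with limiting size in $(0,1)$ has the corresponding property, even asymptotically.

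For any $k$ transformations preserving $f$, the probability in (b) is at most $k\alpha$. Taking $\alpha=1/(2k)$ in the proof shows that the factor $100/k$ in (1) cannot be replaced by anything below $1/(4k)$.

## 7. ONE RANDOM TRANSFORMATION FOR ALL DENSITIES

The maps of §5 depend on $f$ and are far from the identity. We now show that a small distortion chosen at random, in ignorance of $f$, has the same effect locally. Write $\|g\|_r$ for the largest supremum norm of the derivatives of $g$ of orders $0,\dots,r$.

**THEOREM 3.** *Let $p\ge2$, $r\ge1$ and $\eta>0$. There is a random transformation $T$, independent of the sample and satisfying $\|T-\mathrm{id}\|_r\le\eta$, with the following property. Let $f$ be any density that is positive and smooth on a closed box $B$, and let $D$ be a compact subset of the interior of $B$. Then, for every $N$ and every estimator,*

$$E\int_D|\hat f-f|\,dx\ \le\ C\,E\delta(T)+E\Big|\int_D(\hat f-f)\,dx\Big|.\tag{14}$$

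*The constant depends only on $p,r,\eta,B,D$ and on bounds for $\log f$ and finitely many of its derivatives on $B$.*

The last term is the error in a single probability. All error in the shape of the estimate on $D$, bias included, is controlled by the first term. We have not evaluated $C$.

*Proof.* Take $T$ and the integer $q$ from Appendix C. If $G$ preserves $f$, a change of variables shows that $E\int|\hat f^{\,TG}-\hat f^{\,G}|\,dx=\delta(T)$ for every fixed $T$. Hence

$$|\delta(TG)-\delta(G)|\le\delta(T).\tag{15}$$

Suppose also that $G$ is the identity outside $B$ and that $\|G-\mathrm{id}\|_q$ is small. By (15), the events $\delta(T)<\frac12\delta(G)$ and $\delta(TG)<\frac12\delta(G)$ are disjoint. By Appendix C their probabilities differ by at most $\frac12$. The first therefore has probability at most $\frac34$, and so

$$\delta(G)\le8\,E\delta(T).\tag{16}$$

This is the argument of Steinhaus's theorem on difference sets.

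Let $\psi$ be the transformation of Rosenblatt (1952), formed from the successive conditional distribution functions of $f$ restricted to $B$. It maps the interior of $B$ smoothly onto $Q$ and carries $f$ to a constant. Choose a closed cube $K\subset Q$ containing $\psi(D)$. Let $G_1,\dots,G_m$ be the maps of Appendix B, conjugated by $\psi$ and extended by the identity outside $B$. They preserve $f$.

Apply Appendix B to the indicators of $\{\hat f/f>t\}$, with $\mathcal H$ the $L^2$ space of the sample and $U_i$ induced by $X\mapsto G_iX$. Square the inequality and integrate over $t$, as in the proof of (6). This gives

$$E\int_{\psi^{-1}K}|\hat f-cf|\,dx\le C\sum_i\delta(G_i),\tag{17}$$

where $c=c(X)$ is the ratio of the estimated to the true probability of $\psi^{-1}K$.

By subdividing its path to the identity, write each $G_i$ as a finite product of maps to which (16) applies. By (15), $\delta$ is subadditive on maps preserving $f$. So the right side of (17) is at most a constant times $E\delta(T)$. Now (14) follows from

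$$\int_D|\hat f-f|\,dx\le2\int_D|\hat f-cf|\,dx+\Big|\int_D(\hat f-f)\,dx\Big|.$$

Lastly, bounds on $\log f$ and its first $q+1$ derivatives give bounds on the first $q+1$ derivatives of $\psi$ and $\psi^{-1}$. Then $\|\psi^{-1}G\psi-\mathrm{id}\|_q\le C\|G-\mathrm{id}\|_q$ for $G$ near the identity. Thus $K$ and the subdivisions can be chosen in terms of these bounds alone. ∎

## 8. CONTRAST WITH ONE DIMENSION

Fix an integer $s\ge1$ and a number $L>1$. Consider the densities that vanish outside $[0,1]$ and satisfy $f\ge1/L$ and $\|f\|_s\le L$ on that interval. Their minimax $L^1$ rate is $N^{-s/(2s+1)}$; compare Bretagnolle & Huber (1979). Consider the increasing transformations $T$ for which the derivatives of $T$ and $T^{-1}$ of orders $1,\dots,s+2$ are bounded by $L$.

**THEOREM 4.** *There is an estimator, depending only on $s$, such that uniformly over these $f$ and $T$,*

$$R(f)=O(N^{-s/(2s+1)}),\qquad\delta(T)=O(N^{-(s+1)/(2s+1)}).\tag{18}$$

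*For each nondegenerate interval $D\subset[0,1]$, the left side of (14) is of exact order $N^{-s/(2s+1)}$, while its last term is $O(N^{-1/2})$.*

Taking $s=1$, we see that on the line (14) fails for every random $T$ with $\|T-\mathrm{id}\|_3\le\frac12$.

*Proof.* Put $l=s+1$. Let $n$ be a multiple of $l$ of exact order $N^{1/(2s+1)}$, and put $h=1/n$. For $i=0,\dots,n$ let $Y_i$ be the order statistic of rank $1+\lfloor i(N-1)/n\rfloor$. Divide the intervals $[Y_{i-1},Y_i]$ into consecutive groups of $l$. On each group let $\hat F$ be the polynomial of degree at most $l$ with $\hat F(Y_i)=i/n$. Put $\hat f=\hat F'$ on $[Y_0,Y_n]$ and $\hat f=0$ elsewhere. If this does not define a density, use a fixed density instead.

Let $F$ be the true distribution function and put

$$e_i=n\{F(Y_i)-F(Y_{i-1})\}-1 .$$

The difference in braces has a beta distribution with parameters $m_i$ and $N+1-m_i$, where $m_i=N/n+O(1)$. Hence $E|e_i|$ and $(Ee_i^2)^{1/2}$ are both of exact order $(n/N)^{1/2}$, which is that of $h^s$. For any fixed small $\epsilon>0$, the event $\max|e_i|>\epsilon$ has probability $O(ne^{-cN/n})$ and may be ignored. Off this event, all the spacings $Y_i-Y_{i-1}$ are of exact order $h$.

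Fix a group, let $e$ be the largest $|e_i|$ in it, and let $P$ be the polynomial interpolating $F$ at its nodes. Taylor's theorem gives $|(P-F)^{(i)}|\le Ch^{l-i}$ for $i\le l$. The increments of $\hat F-P$ between nodes are at most $he$ in absolute value, so $|(\hat F-P)^{(i)}|\le Ceh^{1-i}$ for $i\ge1$. Therefore, on the group,

$$|\hat F'-f|\le C(h^s+e),\qquad|\hat F^{(i)}|\le C(1+eh^{-s})\quad(1\le i\le l).\tag{19}$$

In particular $\hat F'\ge1/(2L)$ if $\epsilon$ is small and $N$ is large. The probability outside $[Y_0,Y_n]$ has mean $2/(N+1)$, so summing over groups gives $R(f)=O(h^s)$.

The transformation $T$ does not alter ranks. The polynomial computed from $TX$ is thus the interpolant of $\hat F\circ T^{-1}$ at the nodes $TY_i$. By Rolle's theorem, the derivative of the interpolation error is at most $Ch^l\sup|(\hat F\circ T^{-1})^{(l+1)}|$. Since $\hat F^{(l+1)}=0$, the chain rule and (19) bound this by $C(h^{s+1}+he)$. The new polynomial is therefore also increasing, and

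$$|\hat f^{\,T}-\hat f|\le C(h^{s+1}+he).$$

Summing over groups and taking expectations gives $\delta(T)=O(h^{s+1})$.

The integral of $|\hat f-f|$ over $[Y_{i-1},Y_i]$ is at least $h|e_i|$. For a fixed positive fraction of the indices this interval lies in $D$, except with exponentially small probability. This gives the lower bound of order $h^s$.

Finally, at the nodes $|\hat F-F|$ is at most the Kolmogorov distance plus $O(1/N)$. Between nodes it increases by at most $Ch(h^s+\max|e_i|)$. Since $E\max|e_i|\le Cn^{1/2}h^s$, we obtain $E\sup|\hat F-F|=O(N^{-1/2})$. ∎

## APPENDIX A. *Extension of volume-preserving maps*

A *cell* is a closed cube or ball in some chart. The following lemma is standard; compare Krygin (1971).

**LEMMA A.** *Let $M$ be a connected oriented manifold without boundary, of dimension at least two, with a smooth volume form $\mu$. Let $K_1,\dots,K_n$ be disjoint cells. Let $\phi_i$ be smooth embeddings of neighbourhoods of the $K_i$ that preserve $\mu$, with the sets $\phi_i(K_i)$ disjoint. Then there is a smooth path $G_t$ of diffeomorphisms preserving $\mu$, supported in one compact set, such that $G_0=\mathrm{id}$ and $G_1=\phi_i$ on $K_i$.*

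*Proof.* Enlarge the cells slightly to smooth discs. The disc theorem (Hirsch, 1976, Chapter 8, §3) gives a compactly supported isotopy $h_t$ from the identity, with $h_1=\phi_i$ near $K_i$.

We use the theorem of Moser (1965) in this form. If volume forms $\nu$ and $\mu$ on a connected oriented manifold differ by a compactly supported form of integral zero, there is a compactly supported isotopy $m_t$ from the identity with $m_1^*\nu=\mu$. For differences supported in a fixed compact set, the construction depends smoothly on parameters and gives the identity when $\nu=\mu$.

Apply this to $\nu=h_1^*\mu$ on the connected manifold $M\setminus\bigcup K_i$. The path $g_t=h_tm_t$ then ends at a volume-preserving extension of the $\phi_i$. Apply it again on $M$ to the forms $g_t^*\mu$, obtaining diffeomorphisms $n_t$ with $n_t^*g_t^*\mu=\mu$ and $n_0=n_1=\mathrm{id}$. Take $G_t=g_tn_t$. ∎

## APPENDIX B. *A local form of the inequality*

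For $w\in L^2(Q;\mathcal H)$ let $\operatorname{osc}_Kw$ be the distance in $L^2(K;\mathcal H)$ from $w$ to the constant functions.

**LEMMA B.** *Let $p\ge2$ and let $K\subset Q$ be a closed cube. There are admissible maps $G_1,\dots,G_m$ and a constant $C$ such that, for all $\mathcal H$, all unitaries $U_i$ and all $w$,*

$$\operatorname{osc}_Kw\le Cd,\qquad d=\max_i\|w-U_iw\circ G_i\|.$$

*Proof.* Let $K_0$ be concentric with $K$ and have two thirds of its side. Its $2^p$ translates $K_v$ into the corners of $K$ cover $K$, and all contain the middle-third cube. Comparing the best constants on that cube gives $\operatorname{osc}_Kw\le C_p\max_v\operatorname{osc}_{K_v}w$, where $C_p$ depends only on $p$.

By Lemma A we can include among the $G_i$ a map that translates $K_v$ onto $K_0$, for each $v$. Then $\operatorname{osc}_{K_v}w\le\operatorname{osc}_{K_0}w+d$.

Include also the $k$ maps $T_j$ of the variant in §5, rescaled to the interior of $K$ and extended by the identity. Apply (2), restricted to $K_0$, to $w$ minus its mean over $K$. It shows that $k^{-1}\sum U_jw\circ T_j$ has oscillation at most $c_pk^{-1/2}\operatorname{osc}_Kw$ on $K_0$. This average is within $d$ of $w$. Altogether,

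$$\operatorname{osc}_Kw\le C_p\,(2d+c_pk^{-1/2}\operatorname{osc}_Kw).$$

Choose $k$ so that $C_pc_pk^{-1/2}\le\frac12$. ∎

## APPENDIX C. *Construction of the random transformation*

**LEMMA C.** *Given $p$, $r\ge1$ and $\eta>0$, there are an integer $q$ and a random transformation $T$, with $\|T-\mathrm{id}\|_r\le\eta$, having the following property. For each bounded set there is an $\epsilon>0$ such that the laws of $T$ and $TG$ differ by at most $\frac12$ on every event, whenever $G$ is the identity outside that set and $\|G-\mathrm{id}\|_q\le\epsilon$.*

*Proof.* Put $b=r+p+4$, $a=b+p+1$ and $q=5a$. Constants $C$ depend only on $p$ and $r$. We use the standard inequalities (Hörmander, 1976, Appendix A)

$$\|g\|_1\le C\|g\|_0^{1-1/q}\|g\|_q^{1/q},\qquad\|(\mathrm{id}+g)^{-1}-\mathrm{id}\|_q\le C\|g\|_q,$$

$$\|(\mathrm{id}+g)\circ(\mathrm{id}+\tilde g)-\mathrm{id}\|_q\le C(\|g\|_q+\|\tilde g\|_q),$$

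the last two being valid when $\|g\|_1$ and $\|\tilde g\|_1$ are small.

Let $\Lambda_{n+1}=\Lambda_n^{3/2}$, with $\Lambda_0$ large in terms of $p,r,\eta$. Let $\varphi$ be a compactly supported $C^q$ function for which the operators

$$\Pi_ng=\sum_{z\in\mathbb Z^p}c_{nz}(g)\,\varphi(\Lambda_n\cdot-z),\qquad c_{nz}(g)=\Lambda_n^p\int g(x)\varphi(\Lambda_nx-z)\,dx,$$

reproduce polynomials of degree less than $q$. A tensor product of the scaling functions of Daubechies (1988) will serve. Then $|c_{nz}(g)|\le C\|g\|_0$ and $\|g-\Pi_ng\|_0\le C\Lambda_n^{-q}\|g\|_q$.

Take independent vectors $u_{nz}$, uniform on $[-1,1]^p$, and for $n\ge1$ put

$$\xi_n=\Lambda_n^{-b}\sum_zu_{nz}\,\varphi(\Lambda_n\cdot-z),\qquad\Psi_n=\mathrm{id}+\xi_n .$$

Then $\|\xi_n\|_l\le C\Lambda_n^{l-b}$ for $l\le q$, so $\sum\|\xi_n\|_{r+1}$ is as small as we please. The maps $\Psi_1\circ\dots\circ\Psi_n$ converge uniformly, and by the chain rule they stay close to the identity in $C^{r+1}$. They therefore converge in $C^r$ to a diffeomorphism $\Psi$. We take $T=\Psi^{-1}$, which satisfies the required bound when $\Lambda_0$ is large.

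Since $(TG)^{-1}=G^{-1}\Psi$, it suffices to compare the laws of $G^{-1}\Psi$ and $\Psi$. We absorb $G^{-1}$ into the coefficients one scale at a time. Starting from $G_1=G^{-1}$, and writing $G_n=\mathrm{id}+g_n$, define

$$\tilde\Psi_n=\Psi_n+\Pi_ng_n,\qquad G_{n+1}=\tilde\Psi_n^{-1}\circ G_n\circ\Psi_n .$$

We claim that

$$\|g_n\|_0\le\Lambda_n^{-a},\qquad\|g_n\|_q\le\Lambda_{n-1}^q.\tag{20}$$

This holds for $n=1$ if $\epsilon$ is small. Assume it for $n$. Then $\|g_n\|_1\le C\Lambda_n^{1-a}$ and $\|\tilde\Psi_n-\mathrm{id}\|_l\le C\Lambda_n^{l-b}$ for $l\le q$. In particular $\tilde\Psi_n$ has an inverse with Lipschitz constant at most 2. Hence

$$\|g_{n+1}\|_0\le2\|g_n\circ\Psi_n-\Pi_ng_n\|_0\le C(\Lambda_n^{1-a-b}+\Lambda_n^{-q/3}),\tag{21}$$

$$\|g_{n+1}\|_q\le C(\Lambda_n^{q-b}+\Lambda_{n-1}^q).$$

Both $a+b-1$ and $q/3$ exceed $3a/2$. So (20) follows for $n+1$ when $\Lambda_0$ is large.

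By construction,

$$G_1\circ\Psi_1\circ\dots\circ\Psi_n=\tilde\Psi_1\circ\dots\circ\tilde\Psi_n\circ G_{n+1}.$$

Letting $n\to\infty$, we see that $G^{-1}\Psi$ is given by the same formula as $\Psi$, with $u_{nz}$ replaced by $u_{nz}+\Lambda_n^bc_{nz}(g_n)$. The shifts at scale $n$ depend only on the coefficients at earlier scales, and these can be recovered recursively from their shifted values.

The support of $g_{n+1}$ lies within $C/\Lambda_n$ of that of $g_n$. All the supports thus lie in one bounded set, and at most $C'\Lambda_n^p$ coefficients are shifted at scale $n$, where $C'$ may depend on the given set. The first inequality in (21) also gives $\|g_n\|_0\le C^n\epsilon$. Coupling the conditional laws scale by scale, we find that the total variation distance between the laws of the two arrays is at most

$$C'\sum_n\Lambda_n^{p+b}\sup\|g_n\|_0\ \le\ C'\sum_n\min(\Lambda_n^{-1},\ \Lambda_n^{p+b}C^n\epsilon),$$

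the supremum being over all values of the coefficients. This tends to zero with $\epsilon$, by dominated convergence. ∎

## REFERENCES

Bondar, J. V. & Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahr. verw. Geb.* **57**, 103–28.

Bretagnolle, J. & Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahr. verw. Geb.* **47**, 119–37.

Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* **41**, 909–96.

DeWitt, J. & Dolgopyat, D. (2025). Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855.

Furman, A. & Shalom, Y. (1999). Sharp ergodic theorems for group actions and strong ergodicity. *Ergod. Th. Dynam. Sys.* **19**, 1037–61.

Good, I. J. & Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58**, 255–77.

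Greene, R. E. & Shiohama, K. (1979). Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Trans. Am. Math. Soc.* **255**, 403–14.

Hirsch, M. W. (1976). *Differential Topology*. New York: Springer.

Hörmander, L. (1976). The boundary problems of physical geodesy. *Arch. Rat. Mech. Anal.* **62**, 1–52.

Ibarlucía, T. (2021). Infinite-dimensional Polish groups and Property (T). *Invent. Math.* **223**, 725–57.

Kesten, H. (1959). Symmetric random walks on groups. *Trans. Am. Math. Soc.* **92**, 336–54.

Krygin, A. B. (1971). Continuation of diffeomorphisms retaining volume. *Funct. Anal. Appl.* **5**, 147–50.

Le Lan, C. & Dinh, L. (2020). Perfect density models cannot guarantee anomaly detection. arXiv:2012.03808.

Moser, J. (1965). On the volume elements on a manifold. *Trans. Am. Math. Soc.* **120**, 286–94.

Periwal, V. (1997). Reparametrization invariant statistical inference and gravity. arXiv:hep-th/9703135.

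Pinochet Lobos, A. & Pittet, C. (2018). The exact convergence rate in the ergodic theorem of Lubotzky–Phillips–Sarnak. arXiv:1805.05261.

Popa, S. (2008). On the superrigidity of malleable actions with spectral gap. *J. Am. Math. Soc.* **21**, 981–1000.

Powers, R. T. (1975). Simplicity of the C\*-algebra associated with the free group on two generators. *Duke Math. J.* **42**, 151–6.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23**, 470–2.

Ruppert, D. & Cline, D. B. H. (1994). Bias reduction in kernel density estimation by smoothed empirical transformations. *Ann. Statist.* **22**, 185–210.

Shavgulidze, E. T. (1997). Quasi-invariant measures on groups of diffeomorphisms. *Proc. Steklov Inst. Math.* **217**, 181–202.

Wahba, G. (1971). A polynomial algorithm for density estimation. *Ann. Math. Statist.* **42**, 1870–86.

Whittle, P. (1958). On the smoothing of probability density functions. *J. R. Statist. Soc.* B **20**, 334–43.

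*Some key words:* Bump hunting; Consistency; Invariance; Multivariate density estimation; Random diffeomorphisms; Rank tests; Spectral gap.
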